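# Optimal fidelity of locally dissipative linear quantum systems for pure Gaussian state covariance assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quantum system is locally dissipative if each Lindblad operator acts on one mode. Such a system can generate a pure Gaussian state exactly only if some mode of the state is unentangled. This paper determines how well all other pure Gaussian states can be approximated. For time-invariant systems with an unrestricted quadratic Hamiltonian and no damped auxiliary mode, the supremum of the steady-state fidelity is $16/(1+\sqrt{4\nu+5})^2$, where $\nu$ is the smallest single-mode symplectic eigenvalue of the target. We also show that if any mode is damped, then in every stationary Gaussian state some damped mode has logarithmic negativity at most $\log 2$ with the rest. For two modes this proves a bound conjectured by Linowski, Gneiting and Rudnicki. Finally, we find the optimal fidelity under equal photon loss on all modes, and the order of the trade-off between log-fidelity and convergence rate for cluster states of bounded degree.

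*Key words:* Linear quantum system, Locally dissipative realization, Covariance assignment, Pure Gaussian state, Fidelity.

## 1. Introduction

Covariance assignment asks for system matrices whose Lyapunov equation has a given solution. When the system must have a particular structure, the given matrix may be out of reach. The designer then needs to know how close a reachable matrix can come.

For linear quantum systems, assigning a covariance matrix amounts to preparing a Gaussian state by dissipation. Koga and Yamamoto [1] parametrized the systems that prepare a given pure Gaussian state. Ma, Woolley, Petersen and Yamamoto [2] studied two structured realizations. A cascade of oscillators can generate every pure Gaussian state. A locally dissipative system can generate such a state if and only if one of its modes is decoupled from the others. This excludes the two-mode squeezed state and every cluster state on a connected graph with two or more vertices. The usual remedy is to add a damped auxiliary mode and keep the target modes free of loss [2–4]. The criterion of [2] does not say whether an excluded state can be approximated without this remedy.

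Several limits on local dissipation are known. For qubits, steady-state entanglement and overlap with a maximally entangled state were bounded in [5, 6]. For Gaussian states, conditions for stationarity that do not involve the Hamiltonian were derived in [7, 8], and bounds on two-mode squeezing schemes in [9]. The closest work is that of Linowski, Gneiting and Rudnicki [10]. For two locally damped modes, they proved in special cases that the stationary logarithmic negativity is at most $\log 2$, and conjectured that this always holds. To our knowledge, the optimal fidelity with a general pure Gaussian target has not been determined.

In this paper we determine it. Normalize the vacuum covariance matrix to the identity, and put

$$f(\nu)=\frac{4}{1+\sqrt{4\nu+5}},\qquad \nu\ge1 .$$

The first part allows arbitrary local Lindblad operators. We prove the $\log 2$ bound, between some damped mode and the rest, for any number of modes (Theorem 1). We then show that the supremum of the fidelity is exactly $f(\nu)^2$, where $\nu$ is the symplectic eigenvalue of the least entangled mode of the target (Theorem 2). This equals one only for the states admitted in [2]. One lossy mode suffices to approach it, and undamped auxiliary modes do not increase it.

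The second part concerns speed. With one lossy mode out of $N$, the convergence rate is at most of order $1/N$ times the loss rate. If all modes lose photons at the same rate, the optimal fidelity is $\prod_k f(\cosh2\rho_k)$, where the $\rho_k$ are the squeezing parameters of the target (Theorem 3). For cluster states with fixed squeezing, bounded degree and no isolated vertex, converging at a fraction $\eta$ of the maximal rate gives optimal fidelity $e^{-\Theta(1+\eta N)}$ (Theorem 4). A trade-off of a different kind, for pure steady states of finite-dimensional systems with a shared bath, is given in [11].

All systems considered are time invariant, with quadratic Hamiltonians and linear Lindblad operators. As in [2], the Hamiltonian may couple any two modes. Our constructions approach the stated values as the Hamiltonian becomes strong compared with the damping.

*Notation.* The symbols $\top$, $\dagger$ and $\oplus$ denote transpose, adjoint and direct sum. Re and Im act entrywise. Inequalities between Hermitian matrices refer to the positive semidefinite order. We write

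$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \Lambda(r)=\operatorname{diag}[e^{r},e^{-r}],\qquad \Sigma=J\oplus\dots\oplus J .$$

The matrix $\Sigma_j$ keeps the $j$th block of $\Sigma$ and is zero elsewhere. The vector $e_k^\pm$ equals $[1\;\;{\mp i}]^\top/\sqrt2$ on the $k$th block and is zero elsewhere, so $i\Sigma e_k^\pm=\pm e_k^\pm$.

## 2. Preliminaries

Let $\hat x=[\hat q_1\;\hat p_1\cdots\hat q_N\;\hat p_N]^\top$ satisfy $[\hat x,\hat x^\top]=i\Sigma$, and let $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$. All states have zero mean. A *covariance matrix* is a real symmetric $\sigma$ with $\sigma+i\Sigma\ge0$; it is twice the matrix $V$ of [2]. A real matrix $S$ is *symplectic* if $S\Sigma S^\top=\Sigma$. Pure Gaussian states have covariance matrices $SS^\top$ with $S$ symplectic. In particular, the two-mode squeezed state has covariance matrix

$$T(r)=\begin{bmatrix}\cosh(2r)\,I_2&\sinh(2r)\operatorname{diag}[1,-1]\\ \sinh(2r)\operatorname{diag}[1,-1]&\cosh(2r)\,I_2\end{bmatrix}.$$

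Throughout, $\sigma_0$ is the covariance matrix of the pure target, and $\nu_j\ge1$ is the square root of the determinant of its $j$th diagonal block. We use the following standard facts.

**Lemma 1** ([12–14]).

(a) Every covariance matrix can be written as $\sigma=S(\bigoplus_k d_kI_2)S^\top$, with $S$ symplectic and symplectic eigenvalues $d_k\ge1$.

(b) We have $\sigma_0=O(\bigoplus_k\Lambda(2\rho_k))O^\top$, with $O$ orthogonal and symplectic and *squeezing parameters* $\rho_1\ge\dots\ge\rho_N\ge0$.

(c) Let $N\ge2$ and list mode $j$ first. A symplectic transformation of mode $j$, together with one of the other $N-1$ modes, brings $\sigma_0$ to $T(r)\oplus I$, where $\cosh2r=\nu_j$.

(d) The fidelity $\langle\psi_0|\varrho|\psi_0\rangle$ between the target and the Gaussian state with covariance matrix $\sigma$ is $F=2^N\det(\sigma+\sigma_0)^{-1/2}$.

(e) The logarithmic negativity between mode $j$ and the rest is $\sum_k\max\{0,-\log\tilde d_k\}$. Here the $\tilde d_k$ are the symplectic eigenvalues of the matrix $\tilde\sigma$ obtained from $\sigma$ by reversing the sign of $\hat p_j$.

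A linear quantum system has Hamiltonian $\frac12\hat x^\top M\hat x$, with $M$ real symmetric, and a vector $C\hat x$ of Lindblad operators. Put

$$\mathcal A=\Sigma(M+\operatorname{Im}C^\dagger C),\qquad E=2\Sigma C^\dagger C\Sigma^\top .$$

A covariance matrix $\sigma$ is *stationary* if [1, 2]

$$\mathcal A\sigma+\sigma\mathcal A^\top+\operatorname{Re}E=0. \tag{1}$$

The system is *stable* if $\mathcal A$ is Hurwitz. Its steady state is then the Gaussian state given by the unique solution of (1).

The system is *locally dissipative* if each Lindblad operator involves a single mode. In that case $E=\sum_jE_j$, where $E_j\ge0$ is supported on the $j$th block and $\operatorname{Im}E_j=\kappa_j\Sigma_j$ for a real number $\kappa_j$. We call mode $j$ *damped* if $\kappa_j>0$. Photon loss $\sqrt\kappa\,\hat a_j$ gives the block $\kappa(I_2+iJ)$. Thermal, squeezed and amplifying baths are also allowed. From the definitions,

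$$\mathcal A=\Sigma M-\tfrac12\bigoplus_j\kappa_jI_2,\qquad \mathcal A\Sigma+\Sigma\mathcal A^\top+\operatorname{Im}E=0,\qquad \operatorname{tr}\mathcal A=-\sum_j\kappa_j. \tag{2}$$

In particular, a stable system has a damped mode.

Given a symplectic $S$, let $\mathcal A'=S^{-1}\mathcal AS$, $E_j'=S^{-1}E_jS^{-\top}$ and $E'=\sum_jE_j'$. Define the nonnegative numbers

$$u_{jk}=\tfrac12e_k^{+\dagger}E_j'e_k^+,\qquad v_{jk}=\tfrac12e_k^{-\dagger}E_j'e_k^-,\qquad u_k=\sum_ju_{jk},\qquad v_k=\sum_jv_{jk}.$$

These are cooling and heating rates. If $\hat b_k$ are the annihilation operators of $S^{-1}\hat x$, a Lindblad operator $\sum_k(\beta_k\hat b_k+\gamma_k\hat b_k^\dagger)$ contributes $|\beta_k|^2$ to $u_k$ and $|\gamma_k|^2$ to $v_k$. We have

$$\operatorname{Re}\big(e_k^{\pm\dagger}\mathcal A'e_k^\pm\big)=-\frac{u_k-v_k}{2},\qquad e_k^{\pm\dagger}(\operatorname{Re}E')e_k^\pm=u_k+v_k,\qquad \sum_k(u_{jk}-v_{jk})=\kappa_j. \tag{3}$$

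The first identity is a diagonal entry of the middle equation of (2) in the new coordinates. The second holds because $e_k^-$ is the complex conjugate of $e_k^+$. The third follows from $\operatorname{tr}(i\Sigma E_j')=\operatorname{tr}(i\Sigma E_j)=2\kappa_j$.

All our constructions use the following form of the secular approximation.

**Lemma 2.** Fix the Lindblad operators and a symplectic $S$ with $u_k>v_k$ for every $k$. Let $M=\omega S^{-\top}(\bigoplus_kkI_2)S^{-1}$. As $\omega\to\infty$, the real parts of the eigenvalues of $\mathcal A$ tend to $-(u_k-v_k)/2$, and the steady-state covariance matrix tends to

$$S\Big(\bigoplus_k\frac{u_k+v_k}{u_k-v_k}I_2\Big)S^\top .$$

*Proof.* In the basis $\{e_k^\pm\}$, the matrix $\mathcal A'$ is a fixed matrix plus $\omega$ times a diagonal matrix with the distinct entries $\mp ik$. Hence $\mathcal A'=G\operatorname{diag}[z_l]G^{-1}$, where $G\to I$ and $z_l=\mathcal A'_{ll}+O(1/\omega)$. The first claim follows from (3).

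By (1), the $(l,m)$ entry of $G^{-1}S^{-1}\sigma S^{-\top}G^{-\dagger}$ is

$$-\frac{[G^{-1}(\operatorname{Re}E')G^{-\dagger}]_{lm}}{z_l+\bar z_m}.$$

For $l\ne m$ the denominator diverges. For $l=m$ the limit is given by (3). ∎

Finally, let $t(\nu)=2/f(\nu)$, which is the positive root of $t^2-t-1=\nu$. Define

$$h(r,\delta)=1+\cosh^22r+2\cosh2r\cosh2\delta ,$$

so that $\det[\cosh(2r)\Lambda(2r)+\Lambda(2\rho)]=h(r,\rho-r)$. For $\rho\ge0$ and $\nu=\cosh2\rho$,

$$h(r,\rho-r)=\nu+\tfrac32+(\nu+\tfrac12)\cosh4r-\sqrt{\nu^2-1}\,\sinh4r .$$

Therefore

$$\min_{r\in\mathbb R}h(r,\rho-r)=\nu+\tfrac32+\sqrt{\nu+\tfrac54}=t(\cosh2\rho)^2. \tag{4}$$

## 3. The optimal locally dissipative realization

In a pure steady state, every damped mode is unentangled [2]. We first find what remains of this statement for mixed states, and then use it to optimize the fidelity.

### 3.1. The entanglement bound

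The states $\cosh(2r)T(r)$ appear in [10] for two equally damped modes. One lossy mode is enough to approach them.

**Lemma 3.** Let $N\ge2$ and $r\in\mathbb R$. There are stable systems with the single Lindblad operator $\hat a_1$ whose steady-state covariance matrices tend to $\cosh(2r)T(r)\oplus I$.

*Proof.* Put $r_1=r$, $r_2=-r$, and $r_k=0$ for $k\ge3$. Take a real orthogonal $N\times N$ matrix $O$ with no zero in its first row, and let $S=(O\otimes I_2)\bigoplus_k\Lambda(r_k)$. Then

$$\hat a_1=\sum_kO_{1k}\big(\cosh(r_k)\hat b_k+\sinh(r_k)\hat b_k^\dagger\big).$$

Thus $u_k-v_k=O_{1k}^2>0$, and Lemma 2 gives the limit $S(\bigoplus_k\cosh(2r_k)I_2)S^\top$. Now let $O$ tend to $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]\oplus I$. ∎

The next lemma constrains every stationary state, whatever the Hamiltonian.

**Lemma 4.** Let $\sigma$ be stationary for a locally dissipative system, and let $\mathcal D$ be the set of damped modes. For each $s\in[0,1]$ there are numbers $w_j(s)>0$, $j\in\mathcal D$, such that

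$$\sigma+is\Sigma\ \ge\ w_j(s)\,i\Sigma_j, \tag{5}$$

$$\sum_{j\in\mathcal D}\frac{\kappa_j}{w_j(s)}\ \le\ \sum_{j\in\mathcal D}\kappa_j. \tag{6}$$

*Proof.* Take $S$ and $d_k$ from Lemma 1(a), and put $p_k=u_k-v_k$. By (3), the diagonal entries of (1) in these coordinates read $p_kd_k=u_k+v_k$. This expresses the known condition that dissipation must leave the symplectic spectrum unchanged [7, 8]. Hence

$$p_k\ge0,\qquad u_k=\tfrac12p_k(d_k+1),\qquad v_k=\tfrac12p_k(d_k-1).$$

Define

$$g_j(s)=\sum_k\frac{u_{jk}}{d_k+s}+\sum_{k:\,d_k>1}\frac{v_{jk}}{d_k-s}.$$

This function is continuous and nonnegative on $[0,1]$. By (3), it is positive when $j\in\mathcal D$.

Let $s<1$. Then $\sigma+is\Sigma>0$. Since $v_{jk}=0$ whenever $d_k=1$, we have $2g_j(s)=\operatorname{tr}[(\sigma+is\Sigma)^{-1}E_j]$. A positive semidefinite matrix is at most its trace times the identity, so

$$2g_j(s)(\sigma+is\Sigma)\ \ge\ E_j\ \ge\ E_j-\overline{E_j}=2\kappa_j\,i\Sigma_j .$$

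Moreover,

$$\sum_jg_j(s)=\sum_kp_k\frac{d_k^2-s}{d_k^2-s^2}\le\sum_kp_k=\sum_j\kappa_j\le\sum_{j\in\mathcal D}\kappa_j .$$

Both conclusions extend to $s=1$ by continuity. Set $w_j(s)=\kappa_j/g_j(s)$. ∎

**Theorem 1.** Consider a locally dissipative system with $N\ge2$ modes, at least one of which is damped. In every stationary Gaussian state, some damped mode has logarithmic negativity at most $\log2$ with the remaining modes. For each $N\ge2$, the constant cannot be lowered, even for stable systems.

*Proof.* In Lemma 3 only mode 1 is damped. Its logarithmic negativity in the limit state is $-\log(e^{-2r}\cosh2r)$ for $r\ge0$. This tends to $\log2$ as $r\to\infty$, which proves sharpness.

For the bound, fix $s\in[0,1]$. By (6), some damped mode $j$ has $w_j(s)\ge1$. A convex combination of (5) and $\sigma+is\Sigma\ge0$ gives

$$\sigma+is\Sigma\ge i\Sigma_j. \tag{7}$$

At $s=\frac12$ this reads $\sigma+\frac i2(\Sigma-2\Sigma_j)\ge0$, or equivalently $\tilde\sigma+\frac i2\Sigma\ge0$. Hence $\tilde d_k\ge\frac12$ for all $k$.

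The number of $\tilde d_k$ below one is the number of negative eigenvalues of $\tilde\sigma+i\Sigma$. This matrix is congruent to $(\sigma+i\Sigma)-2i\Sigma_j$. Since $i\Sigma_j$ has only one positive eigenvalue, the number is at most one. Lemma 1(e) completes the proof. ∎

**Remark 1.** For $N=2$ there is only one bipartition, so Theorem 1 proves the $\log2$ conjecture of [10] and extends it to arbitrary local baths with a damped mode. At $s=0$, inequality (7) says that some damped mode cannot be steered by Gaussian measurements on the others [15].

### 3.2. The optimal fidelity

To obtain a sharp fidelity bound we use (5) at both $s=0$ and $s=1$, with a weight adapted to the target. For $\nu>1$ and $t=t(\nu)$, set

$$\lambda=\frac{t^2-1}{2\nu+1},\qquad\text{so that}\qquad 1-\lambda=\frac{t(t-2)}{2\nu+1}>0. \tag{8}$$

**Lemma 5.** Let $\nu>1$, and let $\lambda$ be given by (8). Suppose a real $4\times4$ matrix $\sigma>0$ and real numbers $w_0,w_1$ satisfy

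$$\sigma\ge w_0\,i\Sigma_1,\qquad \sigma+i\Sigma\ge w_1\,i\Sigma_1,\qquad \lambda w_0+(1-\lambda)w_1\ge1. \tag{9}$$

If $\nu'=\cosh2r\ge\nu$, then $\det(\sigma+T(r))\ge t(\nu)^4$.

*Proof.* We first symmetrize $\sigma$ with the matrix geometric mean $\#$, whose properties are recalled in the Appendix. Its use with covariance matrices follows [16].

The orthogonal matrix $R=J\oplus(-J)$ satisfies $R^2=-I$ and commutes with $T=T(r)$, $\Sigma_1$ and $\Sigma$. Put $\sigma'=\sigma\#(R\sigma R^\top)$, which commutes with $R$.

Each matrix inequality in (9) has the form $\sigma\ge H$, where $H$ is purely imaginary and commutes with $R$. Complex conjugation gives $\sigma\ge-H$. Thus both $\sigma$ and $R\sigma R^\top$ dominate $\pm H$, and so does $\sigma'$ by (A.1). Hence $\sigma'$ satisfies (9). Superadditivity gives

$$\sigma'+T\le(\sigma+T)\#\big(R(\sigma+T)R^\top\big),$$

so $\det(\sigma'+T)\le\det(\sigma+T)$.

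The vectors $e_1^+,e_2^-$ span one eigenspace of $R$. On it, $\sigma'$, $T$, $i\Sigma_1$ and $i\Sigma$ act as

$$W=\begin{bmatrix}a&c\\\bar c&b\end{bmatrix},\qquad W_0=\begin{bmatrix}\nu'&\xi\\\xi&\nu'\end{bmatrix},\qquad \operatorname{diag}[1,0],\qquad \operatorname{diag}[1,-1],$$

where $\xi^2=\nu'^2-1$. The other eigenspace is the complex conjugate of this one, so $\det(\sigma'+T)=\det(W+W_0)^2$. It remains to show that $\det(W+W_0)\ge t(\nu)^2$.

By (9), $W\ge\operatorname{diag}[w_0,0]$ and $W\ge\operatorname{diag}[w_1-1,1]$. Increasing $b$ preserves both inequalities, so by continuity we may assume $b>1$. Then

$$a\ge w_0+\frac{|c|^2}{b},\qquad a\ge w_1-1+\frac{|c|^2}{b-1}.$$

Averaging with weights $\lambda$ and $1-\lambda$ gives

$$a\ge\lambda+k|c|^2,\qquad k=\frac{b-\lambda}{b(b-1)}.$$

Introduce the positive numbers

$$\mu=\lambda(1-\lambda),\quad P=\nu'+\lambda,\quad Q=\nu'+1-\lambda,\quad z=b-\lambda,\quad y=Qz+\mu .$$

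They satisfy $b+\nu'=z+P=1/k+y/z$. By the Cauchy–Schwarz inequality,

$$|c+\xi|^2\le(b+\nu')\big(k|c|^2+\xi^2z/y\big).$$

Using $z=(y-\mu)/Q$ and $PQ=\nu'^2+\nu'+\mu$, we obtain

$$\det(W+W_0)\ge(z+P)\Big(P-\frac{\xi^2z}{y}\Big)=\frac{1}{Q^2}\big(y+\nu'^2+\nu'\big)\Big(\frac{\mu\xi^2}{y}+\nu'+1+\mu\Big).$$

A second application of Cauchy–Schwarz gives $\det(W+W_0)\ge\Phi(\nu')^2$, where

$$\Phi(x)=\frac{\sqrt{\mu(x^2-1)}}{x+1-\lambda}+\frac{\sqrt{x(x+1)(x+1+\mu)}}{x+1-\lambda}.$$

Next we check that $\Phi$ increases on $[1,\infty)$. Write $q=x+1-\lambda\ge1$. The first term is $\sqrt{\mu(1-x^{-2})}\,x/q$, which increases. The square of the second term is $x/q$ times $(q+\lambda)(q+\lambda+\mu)/q$. Since $\lambda+\mu\le1$, the last factor has logarithmic derivative at least $2/(q+1)-1/q\ge0$. Thus $\Phi(\nu')\ge\Phi(\nu)$.

Finally, put $n=2\nu+1$. The identities $\nu+1=t(t-1)$, $\nu-1=(t+1)(t-2)$ and $4\nu+5=(2t-1)^2$ yield

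$$\mu=\frac{\nu^2-1}{n^2},\qquad \nu+1+\mu=\frac{\nu(\nu+1)(2t-1)^2}{n^2},\qquad \nu+1-\lambda=\frac{(t-1)(2t\nu-1)}{n}.$$

Therefore

$$\Phi(\nu)=\frac{(\nu^2-1)+\nu(\nu+1)(2t-1)}{(t-1)(2t\nu-1)}=\frac{\nu+1}{t-1}=t .\qquad∎$$

**Theorem 2.** Let $\sigma_0$ describe a pure Gaussian state of $N\ge2$ modes, and let $\nu=\min_j\nu_j$. The supremum of the steady-state fidelity over all stable $N$-mode locally dissipative systems is

$$f(\nu)^2=\frac{16}{\big(1+\sqrt{4\nu+5}\big)^2}.$$

It is approached by systems with one Lindblad operator. It is unchanged if the system may contain any number of auxiliary modes that are not damped and are discarded at the end.

*Proof.* We begin with the construction. Apply Lemma 1(c) to a mode $\ell$ with $\nu_\ell=\nu$. The target becomes $T(\rho)\oplus I$, where $\cosh2\rho=\nu$. The operator $\hat a_1$ of the new coordinates acts only on mode $\ell$, so the systems of Lemma 3 are locally dissipative in the original coordinates. Their fidelities tend to

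$$4\det\big(\cosh(2r)T(r)+T(\rho)\big)^{-1/2}=\frac{4}{h(r,\rho-r)}.$$

By (4), the best choice of $r$ gives $4/t(\nu)^2=f(\nu)^2$.

For the upper bound we may assume $\nu>1$, since $f(1)=1$. Apply Lemma 4 to the whole system, including any auxiliary modes. With $\lambda$ from (8), put $\theta_j=\lambda w_j(0)+(1-\lambda)w_j(1)$. By (6) and the convexity of $1/x$,

$$\sum_{j\in\mathcal D}\frac{\kappa_j}{\theta_j}\le\sum_{j\in\mathcal D}\kappa_j. \tag{10}$$

The set $\mathcal D$ is nonempty and contains only target modes. Hence some target mode $j$ has $\theta_j\ge1$.

Apply Lemma 1(c) to this mode. The transformation preserves $\Sigma$ and $\Sigma_j$, so it preserves (5). The target is now $T(r)\oplus I$ with $\cosh2r=\nu_j\ge\nu$. Discard all modes except the two that carry $T(r)$; this cannot decrease the fidelity. By (5), the remaining $4\times4$ block of $\sigma$ satisfies (9). Lemma 5 gives $F\le4/t(\nu)^2$. ∎

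**Remark 2.** We have $\nu=1$ exactly when some mode is decoupled, which is the condition of [2, Section 4.1]. Thus a pure state can be approximated arbitrarily well only if it can be generated exactly. The restriction on auxiliary modes is necessary, because one damped auxiliary mode gives fidelity one [2].

### 3.3. Examples

**Example 1.** For the two-mode squeezed state $T(\alpha)$ we have $\nu=\cosh2\alpha$. The best product state has fidelity $2/(1+\nu)$, the largest Schmidt probability. The optimal locally dissipative system improves on this by a factor that tends to two as $\alpha\to\infty$. At $\nu=5$, which is about 10 dB of squeezing, the two fidelities are $1/3$ and $4/9$. The cascade of [2] has fidelity one.

**Example 2.** Let $B$ be the adjacency matrix of a simple graph. The canonical cluster state has wave function proportional to

$$\exp\big(\tfrac i2q^\top Bq-\tfrac12e^{-2\alpha}q^\top q\big). \tag{11}$$

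Its covariance matrix [2] gives $\nu_j=\sqrt{1+e^{4\alpha}\deg j}$. For given $\alpha$, the optimal fidelity therefore depends only on the minimum degree. The four-mode path is shown in [2, Section 4.2] not to be exactly assignable. At $e^{2\alpha}=10$, Theorem 2 shows that its optimal fidelity is approximately $0.268$.

## 4. Fast locally dissipative realizations

For a stable system, let $\Delta$ be the smallest decay rate $-\operatorname{Re}z$ among the eigenvalues $z$ of $\mathcal A$. We call $2\Delta/\max_j\kappa_j$ the *relative speed*. By (2),

$$2N\Delta\le\sum_j\kappa_j. \tag{12}$$

So the relative speed is at most one, and at most $1/N$ if only one mode is damped. By contrast, the cascade in [2] has $\mathcal A=-I$ for every $N$. This section determines what local dissipation can achieve at higher speeds.

### 4.1. Uniform loss

Relative speed one forces all $\kappa_j$ to be equal. The basic case is equal photon loss, where only the Hamiltonian remains to be chosen.

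**Theorem 3.** Let the Lindblad operators be $\sqrt\kappa\,\hat a_j$, $j=1,\dots,N$, with $\kappa>0$. Let the pure $N$-mode target have squeezing parameters $\rho_k$. The supremum of the steady-state fidelity over all quadratic Hamiltonians that give a stable system is

$$\prod_{k=1}^N\frac{4}{1+\sqrt{4\cosh2\rho_k+5}}.$$

It is approached by systems of relative speed one.

*Proof.* Here $E=\kappa(I+i\Sigma)$. For every symplectic $S$ we therefore have

$$u_k-v_k=\kappa,\qquad u_k+v_k=\kappa\,e_k^{+\dagger}S^{-1}S^{-\top}e_k^+. \tag{13}$$

For the construction, take $O$ from Lemma 1(b) and $S=O\bigoplus_k\Lambda(r_k)$. By Lemma 2 and (13), the fidelity tends to $\prod_k2h(r_k,\rho_k-r_k)^{-1/2}$. Choosing each $r_k$ according to (4) gives the stated value. Since $M>0$, the spectrum of $\Sigma M$ is imaginary, and $\Delta=\kappa/2$.

For the upper bound we first prove a determinant inequality. Let $D=\bigoplus_kd_kI_2$ with $d_1\ge\dots\ge d_N\ge1$. Let $\tau$ be a pure covariance matrix with squeezing parameters $\delta_1\ge\dots\ge\delta_N$. We claim that

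$$\det(D+\tau)\ge\prod_k\big(1+d_k^2+2d_k\cosh2\delta_k\big). \tag{14}$$

Put $X=(D-I)(D+I)^{-1}$ and $K=(\tau-I)(\tau+I)^{-1}$. Then

$$D+\tau=\tfrac12(D+I)(I-XK)(\tau+I).$$

Purity gives $\Sigma\tau\Sigma^{-1}=\tau^{-1}$, so $K$ anticommutes with $\Sigma$. The matrix $X$ commutes with $\Sigma$. Hence $X^{1/2}KX^{1/2}$ has eigenvalues $\pm y_k$, with $y_1\ge\dots\ge y_N\ge0$, and $\det(I-XK)=\prod_k(1-y_k^2)$.

The singular values of $X$ and $K$ are $x_k=(d_k-1)/(d_k+1)$ and $\tanh\delta_k$, each repeated twice. Horn's inequality gives $\prod_{k\le m}y_k\le\prod_{k\le m}x_k\tanh\delta_k$ for every $m$. The function $-\log(1-e^{2w})$ is convex and increasing for $w<0$, so

$$\det(I-XK)\ge\prod_k(1-x_k^2\tanh^2\delta_k).$$

Multiplying by $\prod_k(d_k+1)^2\cosh^2\delta_k$ proves (14).

Now let $\sigma=SDS^\top$ be any steady state, written as in Lemma 1(a), and take $\tau=S^{-1}\sigma_0S^{-\top}$. For $d\in[1,\infty)^N$ define

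$$\Psi(d)=\min_\pi\sum_k\log\big[(d_k+e^{2\delta_{\pi(k)}})(d_k+e^{-2\delta_{\pi(k)}})\big],$$

where $\pi$ ranges over permutations. This function is symmetric and concave. Applying (14) to diagonal pure covariance matrices shows that the identity permutation attains the minimum when $d$ is decreasing.

Let $r_1\ge\dots\ge r_N$ be the squeezing parameters of $S^{-1}S^{-\top}$. Orthogonal symplectic matrices act unitarily on the span of the $e_k^+$. By Lemma 1(b), the compression of $S^{-1}S^{-\top}$ to this span has eigenvalues $\cosh2r_k$. Its diagonal entries are the $d_k$, by (13) and the relation $(u_k-v_k)d_k=u_k+v_k$ from the proof of Lemma 4. By Schur's theorem, $d$ is a convex combination of permutations of $(\cosh2r_k)_k$. Consequently,

$$\log\det(\sigma+\sigma_0)\ \ge\ \Psi(d)\ \ge\ \sum_k\log h(r_k,\delta_k)\ \ge\ \sum_k\varphi(r_k+\delta_k),$$

where $\varphi(\rho)=\min_r\log h(r,\rho-r)=2\log t(\cosh2\rho)$.

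The function $h$ is a positive combination of exponentials of linear forms, so $\log h$ is jointly convex. Hence $\varphi$ is convex, and it increases on $[0,\infty)$. Since $S$ has singular values $e^{\pm r_k}$, Horn's inequality for $\sigma_0=S\tau S^\top$ gives

$$\sum_{k\le m}\rho_k\le\sum_{k\le m}(r_k+\delta_k),\qquad m=1,\dots,N .$$

Thus $\sum_k\varphi(r_k+\delta_k)\ge\sum_k\varphi(\rho_k)$. Lemma 1(d) now gives $F\le\prod_k2/t(\cosh2\rho_k)$. ∎

### 4.2. Intermediate speeds

For cluster states, the cost of speed cannot be avoided by using unequal rates or other local baths.

**Theorem 4.** Let the target be the cluster state (11) on a graph with $N$ vertices, all of degree between $1$ and $\chi$. For $0<\eta<1$, let $F_\eta$ be the supremum of the fidelity over stable $N$-mode locally dissipative systems of relative speed at least $\eta$. Put

$$\nu=\sqrt{1+e^{4\alpha}},\qquad \bar\nu=\sqrt{1+\chi e^{4\alpha}},\qquad \varepsilon=\min\Big\{\frac12,\ \frac{f(\nu)^{-1}-1}{\bar\nu}\Big\}.$$

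Then

$$\exp\Big(-\frac{\chi e^{4\alpha}}{4}(1+\eta N)\Big)\ \le\ F_\eta\ \le\ f(\nu)^{\max\{2,\ \varepsilon\eta N/(\chi^2+1)\}}.$$

In particular, $-\log F_\eta=\Theta(1+\eta N)$, with constants depending only on $\alpha$ and $\chi$.

*Proof.* For the construction, choose $m=\lfloor\eta N\rfloor+1\le N$ vertices and delete all edges that meet them. Let $B'$ be the new adjacency matrix. Write the covariance matrix of its cluster state as $S_1S_1^\top$, where the symplectic matrix $S_1$ acts separately on each chosen mode. The annihilation operators of $S_1^{-1}\hat x$ at the chosen modes are then local. Take them as the Lindblad operators, so that $\max_j\kappa_j=1$.

Let $S=S_1O$, where the orthogonal symplectic matrix $O$ performs the discrete Fourier transform of the $N$ annihilation operators. Then $u_k=m/N$ and $v_k=0$. By Lemma 2, the steady state tends to $S_1S_1^\top$ and the relative speed tends to $m/N>\eta$. A Gaussian integral using (11) gives the limiting fidelity

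$$\det\Big(I+\frac{e^{4\alpha}}4(B-B')^2\Big)^{-1/2}\ge\exp\Big(-\frac{e^{4\alpha}}8\operatorname{tr}\big[(B-B')^2\big]\Big).$$

The lower bound follows from $\operatorname{tr}[(B-B')^2]\le2m\chi$.

For the upper bound, Theorem 2 already gives $F_\eta\le f(\nu)^2$. Consider a system of relative speed at least $\eta$. Define $\theta_j$ as in the proof of Theorem 2, using the present $\nu$ in (8). By (10), the damped modes with $\theta_j<1-\varepsilon$ carry at most a fraction $1-\varepsilon$ of $\sum_{j\in\mathcal D}\kappa_j$. By (12), this sum is at least $\eta N\max_j\kappa_j$. So at least $\varepsilon\eta N$ damped modes have $\theta_j\ge1-\varepsilon$. Among them we can greedily choose a set $\mathcal I$ with pairwise graph distances at least three and

$$|\mathcal I|\ge\frac{\varepsilon\eta N}{\chi^2+1}.$$

Apply the unitary $e^{-i\hat q_k\hat q_l}$ for every edge $\{k,l\}$ that does not meet $\mathcal I$. This leaves isolated vertices and disjoint stars centered at $\mathcal I$. Then apply Lemma 1(c) to the center of each star. These transformations preserve the fidelity, and they preserve (5) for $j\in\mathcal I$. The target is now block diagonal. It has a block $T_j=T(r_j)$ with $\cosh2r_j=\nu_j\in[\nu,\bar\nu]$ for each $j\in\mathcal I$, and at most one further pure block.

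For a block $b$, let $\sigma_b>0$ be the Schur complement onto $b$ of $\sigma+(0_b\oplus\sigma_{0,b^c})$. The Schur complement of $\sigma+\sigma_0$ onto $b$ is then $\sigma_b+\sigma_{0,b}$. Fischer's inequality for $(\sigma+\sigma_0)^{-1}$ gives

$$F\le\prod_b2^{N_b}\det(\sigma_b+\sigma_{0,b})^{-1/2}, \tag{15}$$

where $N_b$ is the number of modes in $b$.

Since $\sigma_{0,b^c}\ge is\Sigma_{b^c}$ for $s\in[0,1]$, property (A.2) shows that $\sigma_b$ inherits the inequality $\sigma+i\Sigma\ge0$. Every factor in (15) is therefore a fidelity, and is at most one. For the same reason, if $b$ contains $j\in\mathcal I$, then $\sigma_b$ inherits (5).

For such a block, $\sigma_b+\varepsilon(I_2\oplus0)$ satisfies (9) with $w_s=w_j(s)+\varepsilon$, because $I_2\ge iJ$. Also $[(\sigma_b+T_j)^{-1}]_{11}\le[T_j^{-1}]_{11}=\nu_jI_2$, where the subscript denotes the first $2\times2$ block. Lemma 5 gives

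$$t(\nu)^4\le\det\big(\sigma_b+T_j+\varepsilon(I_2\oplus0)\big)\le(1+\varepsilon\bar\nu)^2\det(\sigma_b+T_j).$$

The corresponding factor in (15) is at most $(1+\varepsilon\bar\nu)f(\nu)^2\le f(\nu)$. Hence $F\le f(\nu)^{|\mathcal I|}$. ∎

### 4.3. Examples

**Example 3.** The two-mode squeezed state $T(\alpha)$, $\alpha\ge0$, has $\rho_1=\rho_2=\alpha$. Theorems 2 and 3 then give the same value $f(\cosh2\alpha)^2$. For this state, no engineered local bath does better than ordinary equal loss.

**Example 4.** If $B$ has eigenvalues $\beta_k$, the cluster state (11) has

$$\cosh2\rho_k=\tfrac12\big(e^{2\alpha}(1+\beta_k^2)+e^{-2\alpha}\big).$$

For the four-mode path at $e^{2\alpha}=10$, Theorem 3 gives approximately $0.059$, compared with $0.268$ in Example 2. For a square lattice with fixed $\alpha$, Theorem 4 shows that a fidelity bounded away from zero forces a relative speed of $O(1/N)$.

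## 5. Conclusion

We have determined how closely a locally dissipative linear quantum system without damped auxiliary modes can approximate any pure Gaussian state. The answer depends only on the least entangled mode of the target. The same matrix inequality gives the sharp $\log2$ bound on the entanglement of some damped mode. We have also found the optimal fidelity under uniform loss, and shown that cluster states of bounded degree without isolated vertices have exponentially small fidelity at any fixed relative speed. The cascade realization of [2] has none of these limitations. The corresponding optima for nonquadratic Hamiltonians, and for Hamiltonians of bounded strength or range, are not addressed here.

## Appendix

We collect the matrix facts used above; see [17, 18].

### 1. The geometric mean

For $P,Q>0$, the mean $P\#Q$ is the unique $G>0$ with $GP^{-1}G=Q$. It is symmetric in $P$ and $Q$, commutes with invertible congruences, and is real when $P$ and $Q$ are. Its determinant is $\sqrt{\det P\det Q}$. It is superadditive; in particular, $(P+T)\#(Q+T)\ge P\#Q+T$ for $T>0$. For Hermitian $H$,

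$$P\ge\pm H\ \text{ and }\ Q\ge\pm H\quad\Longrightarrow\quad P\#Q\ge\pm H. \tag{A.1}$$

To prove (A.1), apply a congruence so that $P\#Q=I$, and hence $Q=P^{-1}$. The matrices $P^{-1/2}HP^{-1/2}$ and $P^{1/2}HP^{1/2}$ then have norm at most one. Their product is similar to $H^2$, so $\|H\|\le1$.

### 2. Majorization

Schur's theorem states that the diagonal of a Hermitian matrix is a convex combination of permutations of its eigenvalues. Horn's inequality states that decreasingly ordered singular values satisfy $\prod_{k\le m}s_k(XY)\le\prod_{k\le m}s_k(X)s_k(Y)$ for every $m$.

If decreasing sequences satisfy $\sum_{k\le m}a_k\le\sum_{k\le m}b_k$ for every $m$, then $\sum_k\phi(a_k)\le\sum_k\phi(b_k)$ for every convex increasing $\phi$. For nonnegative sequences, the same conclusion follows from the corresponding inequalities between partial products, provided $\phi$ is continuous and $\phi(e^w)$ is convex and increasing in $w$.

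### 3. Schur complements

Let $G>0$ be a block matrix. Its Schur complement onto the first block is $G_{11}-G_{12}G_{22}^{-1}G_{21}=([G^{-1}]_{11})^{-1}$. Minimizing the quadratic form over the second component shows that

$$G\ge H\oplus0\quad\Longrightarrow\quad G_{11}-G_{12}G_{22}^{-1}G_{21}\ge H. \tag{A.2}$$

Fischer's inequality states that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

## References

[1] K. Koga and N. Yamamoto, "Dissipation-induced pure Gaussian state," *Physical Review A*, vol. 85, 022103, 2012.

[2] S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, "Cascade and locally dissipative realizations of linear quantum systems for pure Gaussian state covariance assignment," arXiv:1604.03182.

[3] Y. Ikeda and N. Yamamoto, "Deterministic generation of Gaussian pure states in a quasilocal dissipative system," *Physical Review A*, vol. 87, 033802, 2013.

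[4] S. Zippilli and D. Vitali, "Dissipative engineering of Gaussian entangled states in harmonic lattices with a single-site squeezed reservoir," arXiv:2008.02539.

[5] S. Sauer, C. Gneiting, and A. Buchleitner, "Stabilizing entanglement in the presence of local decay processes," arXiv:1310.6537.

[6] M. Žnidarič, "Geometry of local quantum dissipation and fundamental limits to local cooling," arXiv:1501.03453.

[7] Ł. Rudnicki and C. Gneiting, "Stabilizable Gaussian states," arXiv:1804.01315.

[8] T. Linowski, Ł. Rudnicki, and C. Gneiting, "Spectral stabilizability," arXiv:2212.12245.

[9] F. Massel, "Quantum limits on squeezing," arXiv:2604.22500.

[10] T. Linowski, C. Gneiting, and Ł. Rudnicki, "Stabilizing entanglement in two-mode Gaussian states," arXiv:2007.04004, Section IV A.

[11] A. Pocklington and A. A. Clerk, "Universal time-entanglement trade-off in open quantum systems," arXiv:2404.03625.

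[12] C. Weedbrook et al., "Gaussian quantum information," *Reviews of Modern Physics*, vol. 84, pp. 621–669, 2012.

[13] A. Botero and B. Reznik, "Modewise entanglement of Gaussian states," *Physical Review A*, vol. 67, 052311, 2003.

[14] G. Vidal and R. F. Werner, "Computable measure of entanglement," *Physical Review A*, vol. 65, 032314, 2002.

[15] H. M. Wiseman, S. J. Jones, and A. C. Doherty, "Steering, entanglement, nonlocality, and the Einstein-Podolsky-Rosen paradox," *Physical Review Letters*, vol. 98, 140402, 2007.

[16] L. Lami, C. Hirche, G. Adesso, and A. Winter, "From log-determinant inequalities to Gaussian entanglement via recoverability theory," *IEEE Transactions on Information Theory*, vol. 63, pp. 7553–7568, 2017.

[17] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[18] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.
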